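\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\av}{av}
\newcommand{\THB}{\mathrm{TH}}
\newcommand{\R}{\mathbb{R}}

\title{A dichotomy theorem for the theta bodies\\ of constraint satisfaction problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The theta bodies $\THB_1\supseteq\THB_2\supseteq\dots$ of a finite set of
points are semidefinite relaxations of its convex hull. A constraint language $\Gamma$
is called $\THB_k$-exact if $\THB_k$ equals the convex hull of the solutions for every
instance of $CSP(\Gamma)$. Following a question of Lov\'asz about ideals, Bulatov and
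Rafiey [STOC 2022] asked which languages are $\THB_k$-exact for some constant $k$. We
answer this question for every finite domain $D$. Either $\Gamma$ is
$\THB_{|D|-1}$-exact, or some instances with $n$ variables need $k=\Omega(n)$. The first
case occurs precisely when the arithmetic mean is a convex combination of cyclic
polymorphisms of $\Gamma$. In that case the convex hull is described by the stable sets
of the microstructure graph, whatever the arities of the constraints. This extends the
description behind Takhanov's dichotomy for minimum cost homomorphisms to languages that
have no majority polymorphism or whose microstructure graphs are not perfect.
\end{abstract}

\section{Introduction}

Many optimization problems ask for the minimum of a linear function over the solutions of
a constraint satisfaction problem ($CSP$). A general way to certify a lower bound is to
write the difference between the function and the bound as a sum of squares of polynomials
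of small degree. For the stable sets of a graph, squares of degree one certify all valid
linear inequalities if and only if the graph is perfect. This led Lov\'asz \cite{lovasz}
to ask which ideals behave in the same way, for degree one or for degree $k$. Gouveia,
Parrilo and Thomas \cite{gpt} introduced theta bodies in order to study his question.

Throughout the paper the domain is a finite set $D\subseteq\mathbb{Q}^m$ with $|D|\ge2$.
A \emph{constraint language} $\Gamma$ is a finite or infinite set of relations on $D$. An
\emph{instance} is a finite conjunction of predicates from $\Gamma$ on variables
$x_1,\dots,x_n$. Its solution set $S\subseteq D^n$ is a finite subset of $\R^{mn}$.

\begin{defi}
An affine function on $\R^{mn}$ is \emph{$k$-sos on $S$} if it agrees on $S$ with a sum
of squares of real polynomials of degree at most $k$. The \emph{$k$-th theta body} of $S$
is
\[
\THB_k(S)=\{x\in\R^{mn}\mid \ell(x)\ge0\text{ for every affine $\ell$ that is $k$-sos on $S$}\}.
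\]
It contains $\conv(S)$. The language $\Gamma$ is \emph{$\THB_k$-exact} if
$\THB_k(S)=\conv(S)$ for the solution set $S$ of every instance. It is \emph{exact} if it
is $\THB_k$-exact for some $k$.
\end{defi}

\begin{rem}
Let $\delta(D)$ be the least $d$ such that every function $D\to\R$ is given by a
polynomial of degree at most $d$. Always $\delta(D)\le|D|-1$. Two domains are of special
interest. The domain $D=\{0,\dots,t-1\}$, with $\delta(D)=t-1$, is the one used in
\cite{br}. If $D$ consists of the unit vectors of $\R^t$, then $\delta(D)=1$, and the
linear functions are the objectives of the minimum cost homomorphism problem ($MinHom$).
\end{rem}

Bulatov and Rafiey \cite[Section 1]{br} asked for a characterization of the exact
languages. We give one, and it is decidable for finite languages. We also show that the
hierarchy collapses: an exact language is $\THB_{\delta(D)}$-exact, and every other
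language needs degree linear in the number of variables. No assumption from complexity
theory is involved.

Our plan comes from Takhanov's classification of $MinHom$ \cite{takhanov}. He shows that a
tractable language has a majority polymorphism, so that the solutions are the $n$-cliques
of the microstructure graph. He then shows that this graph is perfect, so that its stable
sets supply all the inequalities. Both statements are false for exact languages in
general. We prove that their consequences for the convex hull remain true. The main new
step is Theorem~\ref{T:pairs}: every \emph{vertex} of the polytope spanned by the
$n$-cliques is a solution.

Section 2 associates a clone with the faces of solution polytopes. Section 3 states the
main theorem, which is proved in Sections 4--7. The lower bounds come first (Section 4).
They are followed by the substitute for the majority operation (Section 5) and the
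description by stable sets (Section 6). Section 7 assembles the proof. Section 8 treats
special domains and shows that the bound $|D|-1$ can be attained. Section 9 discusses
earlier work and open problems.

\section{Algebraic structure of solution polytopes}

Operations on $D$ are applied to tuples variable by variable. An operation
\emph{preserves} a relation if it maps tuples of the relation to a tuple of the relation.
Let $\Pol_r(\Gamma)$ be the set of $r$-ary \emph{polymorphisms}, that is, operations
preserving all relations of $\Gamma$. Polymorphisms preserve all solution sets.

An $r$-ary operation is an assignment to variables indexed by $D^r$. In this sense
$\Pol_r(\Gamma)$ is itself the solution set of an instance: for each of the finitely many
other operations, include one constraint that says that a given relation is preserved on
given tuples and that this operation violates. The polytope $\conv(\Pol_r(\Gamma))$
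contains the barycentre of the $r$ projections, which is the map
\[
\av_r:D^r\to\R^m,\qquad \av_r(a_1,\dots,a_r)=(a_1+\dots+a_r)/r .
\]

\begin{defi}
A \emph{face relation} is the set of solutions of an instance that lie on a given nonempty
face of their convex hull. Let $C_r$ be the set of polymorphisms on the smallest face of
$\conv(\Pol_r(\Gamma))$ that contains $\av_r$, and let $C=\bigcup_rC_r$.
\end{defi}

The set $C_r$ contains the projections. Since $\av_r$ lies in the relative interior of
$\conv(C_r)$, there is a probability distribution $\nu_r$ with support $C_r$ and
expectation $\av_r$. The set $C$ is a geometric form of the support clone of a valued
language, and the two lemmas below adapt standard arguments about it \cite{ko,tz-sa}.

\begin{lem}\label{L:clone}
An operation belongs to $C$ if and only if it preserves all face relations. In particular,
$C$ is closed under composition. There is $e\in C_1$ whose image $A=e(D)$ has the
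following properties:
\begin{itemize}
\item $f(a,\dots,a)=a$ for all $f\in C$ and $a\in A$;
\item for every solution set $S$, the vertices of $\conv(S)$ take all their values in $A$.
\end{itemize}
\end{lem}

\begin{proof}
Let $F$ be the set of minimizers of a linear function $\ell$ on a solution set $S$, and
let $x^1,\dots,x^r\in F$. For $f\sim\nu_r$ the point $f(x^1,\dots,x^r)$ lies in $S$, and
the expected value of $\ell$ at this point is the minimum. So the point lies in $F$ for
every $f\in C_r$. Conversely, suppose that an $r$-ary operation $f$ preserves the face
relation $C_r$. Applying $f$ to the $r$ projections gives $f\in C_r$.

Let $e$ be a vertex of $\conv(C_1)$. Then $\{e\}$ is a face relation, so
$f(e,\dots,e)=e$ for all $f\in C$. This is the first property. If $x$ is a vertex of
$\conv(S)$, then $e$ preserves $\{x\}$, which gives the second.
\end{proof}

Let $\mathbb{A}$ be the algebra on $A$ whose operations are the restrictions to $A$ of
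the maps $e\circ f$, $f\in C$. These operations are idempotent, include the projections,
and are closed under composition.

\begin{defi}
An operation of arity $p\ge2$ is \emph{cyclic} if
$f(a_1,\dots,a_p)=f(a_2,\dots,a_p,a_1)$ identically. A \emph{cyclic mean} of $\Gamma$ of
arity $p$ is a probability distribution $\omega$ on the cyclic members of
$\Pol_p(\Gamma)$ such that $\mathbf{E}_{f\sim\omega}f=\av_p$.
\end{defi}

\begin{lem}\label{L:mean}
If $\mathbb{A}$ has a cyclic operation of arity $p$, then $\Gamma$ has a cyclic mean of
arity $p$.
\end{lem}

\begin{proof}
Applying $e$ to each argument of the given operation yields a cyclic $c\in C_p$. Among the
distributions on $\Pol_p(\Gamma)$ with expectation $\av_p$, choose $\omega$ so that the
probability $\eta$ of the non-cyclic operations is least. Draw $f\sim\omega$ and
$g\sim\nu_p$ independently. Put $h=g(f^{(0)},\dots,f^{(p-1)})$, where $f^{(j)}$ is $f$
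with its arguments rotated $j$ times. Then $h$ is a polymorphism and
$\mathbf{E}h=\frac1p\sum_j\mathbf{E}f^{(j)}=\av_p$. Moreover, $h$ is cyclic whenever $f$
or $g$ is. Hence $\eta\le(1-\nu_p(c))\eta$, and so $\eta=0$.
\end{proof}

We use the following theorem of Barto and Kozik \cite{bk}, combined with the
characterization of Taylor algebras by their factors \cite{bj}.

\begin{thm}\label{T:BK}
Let $\mathbb{A}$ be a finite idempotent algebra and let $p>|A|$ be a prime. If
$\mathbb{A}$ has no cyclic term operation of arity $p$, then some subalgebra of
$\mathbb{A}$ maps homomorphically onto a two-element algebra all of whose operations are
projections.
\end{thm}

\section{Structure of exact constraint languages}

For $S\subseteq D^n$ and $I\subseteq\{1,\dots,n\}$, let $S_I$ be the projection of $S$
onto the variables in $I$. We abbreviate this to $S_i$ and $S_{ij}$ for one and two
variables.

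\begin{defi}
The \emph{microstructure graph} \cite{jegou} of a nonempty set $S\subseteq D^n$ has the
parts $V_i=\{i\}\times S_i$, $1\le i\le n$. Vertices $(i,a)$ and $(j,b)$ are adjacent if
$i\ne j$ and $(a,b)\in S_{ij}$. Let $Q_S$ be the polytope of vertex weights $z\ge0$ such
that
\begin{itemize}
\item $z(V_i)=1$ for every $i$; and
\item $z(K)\le1$ for every stable set $K$ contained in the union of two parts.
\end{itemize}
Here $z(K)$ is the total weight of $K$. Define a linear map $\beta$ into $\R^{mn}$ by
$\beta(z)_i=\sum_{a\in S_i}z_{ia}\,a$.
\end{defi}

A \emph{semidefinite lift} of size $s$ represents a polytope as an affine image of an
affine section of the cone of positive semidefinite $s\times s$ matrices. Our main result
is the following.

\begin{thm}\label{T:main}
Let $\Gamma$ be a constraint language over $D$ and let $p>|D|$ be a prime. The following
are equivalent.
\begin{enumerate}
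\item[(a)] $\Gamma$ is exact.
\item[(b)] $\Gamma$ is $\THB_{\delta(D)}$-exact.
\item[(c)] $\conv(S)=\beta(Q_S)$ for every nonempty solution set $S$.
\item[(d)] $\Gamma$ has a cyclic mean.
\item[(e)] $\Gamma$ has a cyclic mean of arity $p$.
\item[(f)] The convex hulls of the solution sets have semidefinite lifts of size
polynomial in the number of variables.
\end{enumerate}
If these conditions fail, then there is $\gamma>0$ such that, for all large $n$, some
instance with $n$ variables has $\THB_k(S)\ne\conv(S)$ for every $k\le\gamma n$.
\end{thm}

For finite $\Gamma$, condition (e) is the feasibility of an explicit linear program, so
exactness is decidable. Two examples over $D=\{0,1,2\}$ show why the proof in
\cite{takhanov} cannot simply be repeated.

\begin{exa}\label{E:cover}
Let $\Gamma$ consist of the relation $x+y\ge2$. Let $a\sqcap b$ equal $a$ if $a=b$ and
$1$ otherwise, and let $a\sqcup b=a+b-(a\sqcap b)$. These are commutative polymorphisms,
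and the uniform distribution on them is a cyclic mean. Place the constraints on the edges
of a $5$-cycle. The vertices $(i,0)$ then induce a $5$-cycle in the microstructure graph,
which is therefore not perfect.
\end{exa}

\begin{exa}
Let $\Gamma$ consist of the relation $(x=1\wedge y=1)\to z=1$. For $s\in\{1,2,3,4\}$ put
$f_s(1,1)=1$. On the other pairs let $f_s(a,b)$ be $2$ if $a+b\ge s$ and $0$ otherwise.
The uniform distribution on $f_1,\dots,f_4$ is a cyclic mean. The relation contains
$(0,1,0)$, $(1,0,0)$ and $(1,1,1)$ but not $(1,1,0)$, so no majority operation preserves
it.
\end{exa}

\section{The inexact case}

In this section we assume that (e) fails. By Lemma~\ref{L:mean} and Theorem~\ref{T:BK},
there are a subuniverse $B$ of $\mathbb{A}$ and a surjection $\kappa:B\to\{0,1\}$ with the
following property. Every operation $f$ of $\mathbb{A}$ has an index $j$ such that
$\kappa(f(b_1,\dots,b_s))=\kappa(b_j)$ for all $b_1,\dots,b_s\in B$.

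Fix a linear function $\lambda$ that is injective on $D$. Let $a_0$ and $a_1$ be its
minimizers on $\kappa^{-1}(0)$ and $\kappa^{-1}(1)$. For $u\in\{0,1\}^r$ write
$a_u=(a_{u_1},\dots,a_{u_r})$.

\begin{lem}\label{L:gadget}
Let $\rho\subseteq\{0,1\}^r$ be a nonempty relation in which no two coordinates are
identically equal. There are an instance with distinct variables $y_1,\dots,y_r$, called
terminals, and an affine function $h$ that is nonnegative on its solutions, such that:
\begin{enumerate}
\item[(i)] for every $u\in\rho$, some solution with $h=0$ equals $a_u$ on the terminals;
\item[(ii)] every solution with $h=0$ and with all values in $A$ equals $a_u$ on the
terminals for some $u\in\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\rho=\{u^1,\dots,u^s\}$, and take the instance with variables $D^s$ and solution set
$\Pol_s(\Gamma)$. Let $y_i=(a_{u^1_i},\dots,a_{u^s_i})$. Let $\bar y_i$ arise from $y_i$
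by exchanging $a_0$ and $a_1$. Consider the linear function
\[
\Lambda(f)=\sum_{i=1}^r\bigl(\lambda(f(y_i))+\lambda(f(\bar y_i))\bigr).
\]
Suppose that $f\in C_s$ takes all its values in $A$. Then $f=e\circ f$ restricts to an
operation of $\mathbb{A}$. So there is $j$ with $\kappa(f(y_i))=u^j_i$ and
$\kappa(f(\bar y_i))=1-u^j_i$ for all $i$. It follows that
$\Lambda(f)\ge r(\lambda(a_0)+\lambda(a_1))$, and that equality forces $f$ to equal
$a_{u^j}$ on the terminals.

By Lemma~\ref{L:clone} this bound holds at the vertices of $\conv(C_s)$, and hence on all
of $C_s$. The projections attain it. The members of $C_s$ that attain it therefore form a
face relation $F$ that contains the projections. Choose an affine $h$ that is zero on $F$
and positive on the other solutions. We have just proved (ii), and the projections
give~(i).
\end{proof}

The next theorem is due to Grigoriev \cite{grigoriev} and Schoenebeck \cite{schoenebeck}.

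\begin{thm}\label{T:xor}
There is $\varepsilon>0$ such that for all large $N$ there exist
\begin{itemize}
\item an unsatisfiable system of $O(N)$ equations modulo $2$ in $u_1,\dots,u_N$, each
involving three distinct variables; and
\item a linear functional $L$ on the real functions on $\{0,1\}^N$,
\end{itemize}
such that $L(1)=1$, $L(q^2)\ge0$ for all polynomials $q$ of degree at most
$\varepsilon N$, and $L(v_j)=0$ for all $j$. Here $v_j(u)\in\{0,1\}$ indicates that $u$
violates equation $j$.
\end{thm}

Theta bodies are defined from the true solution set, so an unsatisfiable instance gives no
lower bound. We build an instance in which every $u$ extends to a solution and the
equations appear only in the objective. Let $\theta$ be an affine function on $\R^m$ with
$\theta(a_0)=0$ and $\theta(a_1)=1$.

\begin{thm}\label{T:lower}
If (e) fails, then the last assertion of Theorem~\ref{T:main} holds, and (a) and (f)
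fail.
\end{thm}

\begin{proof}
Take the system of Theorem~\ref{T:xor}. Introduce variables $X_1,\dots,X_N$, and a
variable $W_j$ for each equation. If equation $j$ reads
$u_{i_1}\oplus u_{i_2}\oplus u_{i_3}=b$, apply Lemma~\ref{L:gadget} to the relation
$w=u\oplus u'\oplus u''\oplus b$. Add a copy of the resulting instance whose terminals are
$X_{i_1},X_{i_2},X_{i_3},W_j$ and whose other variables are new. Let $h_j$ be its affine
function. The whole instance has $O(N)$ variables. Call its solution set $S$, and put
\[
\ell_0=\sum_j\bigl(Mh_j+\theta(W_j)\bigr).
\]
Here $M$ is so large that the $j$-th summand is at least $1$ on every solution with
$h_j>0$.

We claim that $\ell_0\ge1$ on $\conv(S)$. Consider a vertex. Its values lie in $A$. Put
$u_i=1$ if $X_i=a_1$, and $u_i=0$ otherwise. If $h_j=0$, then the $j$-th summand equals
$v_j(u)$ by (ii). Otherwise it is at least $1$. So $\ell_0\ge\sum_jv_j(u)\ge1$ at every
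vertex, as claimed.

By (i) there is a map $\sigma:\{0,1\}^N\to S$ such that $\sigma(u)$ has $X_i=a_{u_i}$,
$W_j=a_{v_j(u)}$ and $h_j=0$ for all $i$ and $j$. We choose the values in each copy as
functions of the three bits of its equation. Every real coordinate of $\sigma$ is then a
polynomial of degree at most $3$.

Apply $L$ to each coordinate of $\sigma$ to obtain a point $x^*$. Then
$\ell(x^*)=L(\ell\circ\sigma)$ for every affine $\ell$. Let $3k\le\varepsilon N$. If
$\ell$ is $k$-sos on $S$, then $\ell\circ\sigma$ is a sum of squares of polynomials of
degree at most $3k$, and so $\ell(x^*)\ge0$. Thus $x^*\in\THB_k(S)$. On the other hand,
$\ell_0(x^*)=\sum_jL(v_j)=0$, so $x^*\notin\conv(S)$. To reach every large $n$, add
unconstrained variables and let $\sigma$ be constant on them. In particular, (a) fails.

For (f), take variables $X_1,\dots,X_N$. For each pair $i<j$ add a copy of the instance
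for the relation $w=u\wedge u'$, with terminals $X_i,X_j,W_{ij}$. There are $O(N^2)$
variables. Consider the face of the solution polytope on which all the functions $h$
vanish, and apply $\theta$ to the terminals. By (i), and by (ii) at the vertices, the
image is the correlation polytope $\conv\{(u_iu_j)_{i\le j}\mid u\in\{0,1\}^N\}$. A lift
of a polytope gives a lift of the same size of each affine image of a face. By
\cite{lrs}, every semidefinite lift of the correlation polytope has size
$2^{\Omega(N^{2/13})}$.
\end{proof}

\section{A substitute for the majority operation}

In this section and the next, $\omega$ is a cyclic mean of some arity $p\ge2$. A relation
preserved by a majority operation is determined by its binary projections \cite{bp}. We
show that a cyclic mean has the same effect on convex hulls.

\begin{defi}
A relation $R$ on $D$ is \emph{closed} if every operation in the support of $\omega$
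preserves it. A function $g:R\to\R$ on a closed relation is \emph{$\omega$-convex} if
\[
\mathbf{E}_{f\sim\omega}\,g(f(x^1,\dots,x^p))\le\frac1p\sum_{j=1}^pg(x^j)
\qquad\text{for all }x^1,\dots,x^p\in R.
\]
A pair $(B,t)$ is \emph{pointed} if $B\subseteq D$ is closed and $t$ is the unique
minimizer of some $\omega$-convex function on $B$.
\end{defi}

The following facts are immediate from the definition.
\begin{itemize}
\item Solution sets are closed. So are products, intersections and projections of closed
relations.
\item Affine functions are $\omega$-convex. The property is kept by nonnegative
combinations, by adding dummy variables, and by restriction to closed subsets.
\item If $g$ is $\omega$-convex on $R$, then so is
$y\mapsto\min\{g(x)\mid x\in R,\ x_I=y\}$ on $R_I$.
\item The minimizers of an $\omega$-convex function form a closed relation.
\end{itemize}
In particular, if $(B,t)$ is pointed, then $\{t\}$ is closed. Fixing a variable to $t$
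therefore keeps a relation closed.

\begin{lem}\label{L:three}
Let $(B_i,t_i)$ be pointed for $i=1,2,3$, and let $R\subseteq B_1\times B_2\times B_3$ be
closed. If $R$ contains tuples of the form
\[
w^1=(b_1,t_2,t_3),\qquad w^2=(t_1,b_2,t_3),\qquad w^3=(t_1,t_2,b_3),
\]
then $R$ contains $(t_1,t_2,t_3)$.
\end{lem}

\begin{proof}
Take a counterexample with $|B_1|+|B_2|+|B_3|$ least. Let
$Z_1=\{x\mid(x,t_2,t_3)\in R\}$, and define $Z_2$ and $Z_3$ in the same way. Each $Z_i$ is
nonempty and omits $t_i$. Choose an $\omega$-convex function $g_i$ on $B_i$ that is zero
at $t_i$ and positive elsewhere. After scaling $g_i$ and choosing $b_i$ again, we have
\[
g_i(b_i)=\min_{Z_i}g_i=1 .
\]
Steps I and II are stated for the first coordinate. By symmetry they hold for all three.

\medskip
I. \emph{For every $x\in B_1$ there are $y$ and $z$ with $(x,y,t_3)\in R$ and
$(x,t_2,z)\in R$.}

The elements with this property form a closed set that contains $t_1$ and $b_1$.
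Restricting $R$ and $g_1$ to this set gives a counterexample. By minimality the set
is~$B_1$.

\medskip
II. \emph{If $u\ge0$ is $\omega$-convex on $B_1$ and its zero set is $Z_1$, then
$u=u(t_1)(1-g_1)$.}

Let $\mu$ be the minimum of $u(x)/(1-g_1(x))$ over all $x$ with $g_1(x)<1$. The element
$t_1$ is such an $x$, and no such $x$ lies in $Z_1$. Hence $\mu$ is defined and positive.
The function $u+\mu g_1-\mu$ is nonnegative and $\omega$-convex. Its zero set $B'$ is
closed, and it contains $b_1$ as well as an element with $g_1<1$.

Let $\lambda$ be a linear function that is injective on $D$. For small $\epsilon>0$, the
function $g_1+\epsilon\lambda$ has a unique minimizer $t'$ on $B'$, and $g_1(t')<1$. So
$(B',t')$ is pointed and $t'\notin Z_1$. The closed relation
$R\cap(B'\times B_2\times B_3)$ contains $(b_1,t_2,t_3)$. By Step I it also contains
tuples $(t',y,t_3)$ and $(t',t_2,z)$. It does not contain $(t',t_2,t_3)$, so it is a
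counterexample. By minimality $B'=B_1$, that is, $u=\mu(1-g_1)$. Evaluating at $t_1$ gives
$\mu=u(t_1)$.

\medskip
III. \emph{Every $(x,y,z)\in R$ satisfies $g_1(x)+g_2(y)+g_3(z)\ge1$.}

Consider the functions
\begin{align*}
v(y)&=\min\{g_3(z)\mid(t_1,y,z)\in R\},\\
u(x)&=\min\{g_2(y)+g_3(z)\mid(x,y,z)\in R\}.
\end{align*}
By Step I they are defined on all of $B_2$ and $B_1$ respectively. They are nonnegative
and $\omega$-convex, and their zero sets are $Z_2$ and $Z_1$. We have
$v(t_2)=\min_{Z_3}g_3=1$, so Step II gives $v=1-g_2$. Therefore
$u(t_1)=\min_y(g_2(y)+v(y))=1$. A second application of Step II gives $u=1-g_1$, which
proves the inequality.

\medskip
IV. \emph{A contradiction.}

The tuples of $R$ with equality in Step III form a closed relation $F$, and
$w^1,w^2,w^3\in F$.

There is a cyclic operation $c$ of some arity $q\ge|D|$ that preserves all closed
relations. Indeed, if $f$ and $h$ are cyclic of arities $p$ and $r$, then
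\[
f\bigl(h(x_0,x_p,\dots,x_{(r-1)p}),\ \dots,\ h(x_{p-1},x_{2p-1},\dots,x_{rp-1})\bigr)
\]
is cyclic of arity $pr$. We iterate this construction with an operation from the support
of $\omega$.

For $0\le k\le q$ let $\varphi_i(k)=g_i(c(b_i,\dots,b_i,t_i,\dots,t_i))$, where $b_i$
occurs $k$ times. Since $\{t_i\}$ is closed, $\varphi_i(0)=0$. Let $k_1+k_2+k_3=q$. Apply
$c$ to $k_1$ copies of $w^1$, followed by $k_2$ copies of $w^2$ and $k_3$ copies of $w^3$.
The result lies in $F$. As $c$ is cyclic, this means that
\[
\varphi_1(k_1)+\varphi_2(k_2)+\varphi_3(k_3)=1 .
\]
The triple $(q,0,0)$ gives $\varphi_1(q)=1$. For $0\le k<q$, the triples $(k+1,q-k-1,0)$
and $(k,q-k-1,1)$ give $\varphi_1(k+1)-\varphi_1(k)=\varphi_3(1)$. Hence
$\varphi_1(k)=k/q$ for all $k$. So $g_1$ takes at least $q+1>|D|$ values, which is
impossible.
\end{proof}

\begin{thm}\label{T:pairs}
Let $S\subseteq D^n$ be nonempty and closed, where $n\ge2$, and let
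\[
T=\{x\in D^n\mid(x_i,x_j)\in S_{ij}\text{ for all }i<j\}.
\]
Then $\conv(S)=\conv(T)$.
\end{thm}

\begin{proof}
The relation $T$ is closed and contains $S$. Let $t$ be a vertex of $\conv(T)$. It is the
unique minimizer on $T$ of a linear function $\ell$. Hence $\{t\}$ is closed, and so is
each $\{t_j\}$.

Suppose that $t\notin S$. Choose a minimal set $I$ with $t_I\notin S_I$. Since $t\in T$,
we have $|I|\ge3$, and we may assume that $1,2,3\in I$. For $i=1,2,3$ let
\[
T^i=\{x\in T\mid x_j=t_j\text{ for all }j\in I\setminus\{i\}\},\qquad
B_i=\{x_i\mid x\in T^i\}.
\]
The function $a\mapsto\min\{\ell(x)\mid x\in T^i,\ x_i=a\}$ shows that $(B_i,t_i)$ is
pointed. The relation
\[
R=\bigl\{(x_1,x_2,x_3)\mid x\in S,\ x_j=t_j\text{ for all }j\in I\setminus\{1,2,3\}\bigr\}
\cap(B_1\times B_2\times B_3)
\]
is closed. By the minimality of $I$, each $T^i$ contains a point of $S$. These three
points give the tuples required in Lemma~\ref{L:three}. We conclude that
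$(t_1,t_2,t_3)\in R$. This says that $t_I\in S_I$, a contradiction.
\end{proof}

\section{Stable sets of microstructure graphs}

A \emph{cyclic fractional polymorphism} of a family of relations and cost functions is a
distribution on cyclic operations of one arity for which the relations are closed and the
functions are convex, in the sense of Section~5. Kolmogorov, Krokhin and Rol\'{\i}nek
\cite{kkr} proved that, in its presence, the basic linear relaxation gives the optimum
once the values that occur in no feasible solution have been deleted. We need the
following special case.

\begin{thm}[\cite{kkr}]\label{T:KKR}
Suppose that relations $\rho_{ij}\subseteq D^2$, $1\le i<j\le n$, and functions
$\ell_i:D\to\mathbb{Q}$ have a common cyclic fractional polymorphism. Suppose that the set
$T$ of assignments satisfying all $\rho_{ij}$ is nonempty. Then
\[
\min_{x\in T}\sum_i\ell_i(x_i)=\min_z\sum_i\sum_{a\in T_i}\ell_i(a)z_{ia}.
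\]
On the right, each $z_i$ is a probability distribution on $T_i$, and each pair $z_i,z_j$
must be the marginals of a probability distribution on $\rho_{ij}$.
\end{thm}

\begin{thm}\label{T:stable}
If $S\subseteq D^n$ is nonempty and closed, then $\conv(S)=\beta(Q_S)$.
\end{thm}

\begin{proof}
The case $n=1$ is trivial. Let $n\ge2$ and $\rho_{ij}=S_{ij}$. Then $T$ is the relation of
Theorem~\ref{T:pairs}, and $T_i=S_i$.

By the weighted form of Hall's theorem, $z_i$ and $z_j$ are the marginals of a
distribution on $S_{ij}$ if and only if every $X\subseteq V_i$ weighs at most as much as
its neighbourhood $N(X)$ in $V_j$. This is the inequality $z(K)\le1$ for the stable set
$K=X\cup(V_j\setminus N(X))$. Every stable subset of $V_i\cup V_j$ is contained in a set
of this form. So in Theorem~\ref{T:KKR} the vector $z$ ranges exactly over $Q_S$.

Let $\ell(x)=\sum_i\ell_i(x_i)$ be a linear function with rational coefficients. Then
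$\omega$ is a cyclic fractional polymorphism of the $S_{ij}$ and the $\ell_i$.
Theorems~\ref{T:pairs} and~\ref{T:KKR} give
\[
\min_{S}\ell=\min_{T}\ell=\min_{z\in Q_S}\ell(\beta(z)).
\]
Such functions are dense among all linear functions, so the two polytopes coincide.
\end{proof}

\section{Final step in the proof of the exact case}

\begin{lem}\label{L:sos}
Let $S\subseteq D^n$ be nonempty, and let $\mathcal{K}$ be a family of stable sets of its
microstructure graph. Let $Q$ be defined by $z\ge0$, $z(V_i)=1$ for all $i$, and
$z(K)\le1$ for $K\in\mathcal{K}$. If $\conv(S)=\beta(Q)$, then
$\THB_{\delta(D)}(S)=\conv(S)$.
\end{lem}

\begin{proof}
Let $\ell$ be affine and nonnegative on $S$. Then $\ell\circ\beta$ is nonnegative on $Q$.
By Farkas' lemma there are nonnegative numbers $\alpha_0,\alpha_{ia},\alpha_K$ such that
\[
\ell(\beta(z))=\alpha_0+\sum_{i,a}\alpha_{ia}z_{ia}+\sum_{K\in\mathcal{K}}\alpha_K(1-z(K))
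\]
whenever $z(V_i)=1$ for all $i$.

For $a\in D$, let $\chi_a$ be a polynomial of degree at most $\delta(D)$ that is $1$ at
$a$ and $0$ elsewhere on $D$. Substitute $z_{ia}=\chi_a(x_i)$. For $x\in S$, the vector
$z$ is the indicator of an $n$-clique, and $\beta(z)=x$. A clique meets a stable set in at
most one vertex. So each of the polynomials $z_{ia}$ and $1-z(K)$ takes only the values
$0$ and $1$ on $S$, and agrees there with its own square. Hence $\ell$ is $\delta(D)$-sos
on $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
The implications (e)$\Rightarrow$(d) and (b)$\Rightarrow$(a) are trivial.
Theorem~\ref{T:stable} gives (d)$\Rightarrow$(c). Lemma~\ref{L:sos} gives
(c)$\Rightarrow$(b); note that for $S=\emptyset$ the constant $-1$ is $k$-sos, so all
theta bodies are empty. The polytope $Q_S$ is defined by $O(4^{|D|}n^2)$ inequalities,
which gives (c)$\Rightarrow$(f). Finally, Theorem~\ref{T:lower} gives (a)$\Rightarrow$(e),
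(f)$\Rightarrow$(e) and the linear lower bound.
\end{proof}

\section{Exact languages over special domains}

When $D$ is affinely independent, the criterion can be stated by forbidden relations. Let
$\Gamma^+$ be the set of relations definable from $\Gamma$, equality and all subsets of $D$
by conjunction and existential quantification. An \emph{obstruction} is one of the
following:
\begin{itemize}
\item for some $a\ne b$, the set of triples over $\{a,b\}$ in which $b$ occurs an even
number of times;
\item for some $k\ge1$ and some $a_i\ne b_i$, with $i$ taken modulo $2k+1$, the family of
relations $(\{a_i,b_i\}\times\{a_{i+1},b_{i+1}\})\setminus\{(b_i,b_{i+1})\}$. Repetitions
are allowed.
\end{itemize}
Takhanov \cite[Sections 5, 8 and 9]{takhanov} proved the following for the case where
$\Gamma^+$ contains no obstruction. The language has a majority polymorphism, and every
arc- and path-consistent binary instance over $\Gamma^+$ has a perfect microstructure
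graph.

\begin{thm}
Let $D$ be affinely independent. If $\Gamma^+$ contains no obstruction, then $\Gamma$ is
$\THB_1$-exact. Otherwise $\Gamma$ is not exact.
\end{thm}

\begin{proof}
Suppose there is no obstruction, and let $S$ be a nonempty solution set. The projections
$S_{ij}$ form an arc- and path-consistent instance. So the microstructure graph is
perfect, and by \cite{bp} its $n$-cliques are the solutions. The clique polytope of a
perfect graph is defined by $z\ge0$ and the stable set inequalities \cite{chvatal}. Its
face given by $z(V_i)=1$ for all $i$ satisfies the hypothesis of Lemma~\ref{L:sos}, and
$\delta(D)=1$.

Now suppose that $\Gamma$ is exact, and take a cyclic mean. Every function on $D$ is
affine, so all subsets of $D$ are closed, and hence all relations of $\Gamma^+$ are
closed. The parity relation has the same binary projections as $\{a,b\}^3$ but a smaller
convex hull. Theorem~\ref{T:pairs} therefore excludes it.

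Given an obstruction of the second kind, let $S$ be defined by placing its relations
around a cycle of length $2k+1$. On $S$ we have $\sum_i[x_i=b_i]\le k$, which is an affine
inequality. Each $S_{ij}$ contains $(a_i,b_j)$ and $(b_i,a_j)$, so the constant vector
$z=1/2$ lies in $Q_S$. The point $\beta(z)$ violates the inequality, contrary to
Theorem~\ref{T:stable}.
\end{proof}

Exactness thus depends on the position of $D$. The language of Example~\ref{E:cover} is
exact over $\{0,1,2\}$. It is not exact over three unit vectors, because its restriction
to $\{0,2\}$ gives an obstruction.

For domains on a line, the degree in Theorem~\ref{T:main} has the right order, and it is
optimal as a function of $|D|$.

\begin{thm}\label{T:sharp}
If $D\subseteq\mathbb{Q}$ has $t$ elements, then no language over $D$ is $\THB_k$-exact
with $k<t/2$. For each $t\ge3$ there is a set of $t$ integers over which no language is
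$\THB_{t-2}$-exact.
\end{thm}

\begin{proof}
Translate $D$ so that its least element is $0$, and take the instance with one
unconstrained variable $x$. For a finite set $S$, the equality $\THB_k(S)=\conv(S)$
implies that every affine function nonnegative on $S$ is $k$-sos \cite{gpt}. So
$\THB_k$-exactness gives $x=\sum_jq_j(x)^2$ on $D$, with $\deg q_j\le k$. The difference
of the two sides is a nonzero polynomial with $t$ roots. Hence $2k\ge t$.

Now let $D=\{0,d_0,\dots,d_{t-2}\}$ with $d_i=M^i$, and suppose that $k=t-2$. Each $q_j$
vanishes at $0$, so $q_j=xr_j$ with $\deg r_j\le t-3$. The vector $r=(r_j)_j$ satisfies
$\|r(d_i)\|=d_i^{-1/2}$. Its divided difference of order $t-2$ vanishes, that is,
\[
\sum_iw_ir(d_i)=0,\qquad\text{where } w_i=\prod_{l\ne i}(d_i-d_l)^{-1}.
\]
As $M\to\infty$ we have $|w_i|^{-1}\sim d_i^{\,i}\prod_{l>i}d_l$. So the ratios
$|w_i/w_0|$ stay bounded, and
\[
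1=\|r(d_0)\|\le\sum_{i\ge1}|w_i/w_0|\,M^{-i/2}\longrightarrow0 .
\]
This is a contradiction for large $M$.
\end{proof}

\section{Related work and open problems}

Gouveia, Parrilo and Thomas \cite{gpt} characterized the individual finite sets with
$\THB_1(S)=\conv(S)$: each facet inequality takes only two values on $S$. The squaring
argument in Lemma~\ref{L:sos} is the one they use. Bulatov and Rafiey \cite{br} studied
when the theta bodies of a $CSP$ can be constructed efficiently, by way of the ideal
membership problem. A dichotomy for bounded-degree ideal membership appeared recently
\cite{imp}. That problem concerns the equations valid on the solutions, whereas exactness
concerns the inequalities. For instance, linear equations modulo $2$ have tractable ideal
membership but are not exact.

Perfect microstructure graphs were used by Takhanov \cite{takhanov} and by Salamon and
Jeavons \cite{sj}. For affinely independent $D$, the positive half of our theorem is
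implicit in \cite{takhanov}, as Section 8 explains. Lemma~\ref{L:three} says, in the
language of absorption theory \cite{bkazda}, that pointed sets admit no essential ternary
relation. We do not know of an earlier form of this lemma or of Theorem~\ref{T:pairs}.

Condition (d) is the tractability condition for the valued $CSP$ given by $\Gamma$ and the
linear costs \cite{ko,kkr,bulatov,zhuk}. Hence, if $P\ne NP$, a finite language is exact
if and only if linear optimization over it takes polynomial time. For finite $\Gamma$,
linear programming duality applied directly to \cite{kkr} already shows that (d) implies
(a), with a degree that grows with the arities in $\Gamma$. Theorem~\ref{T:pairs} removes
this dependence. It yields (b), (c) and the case of infinite languages.

Thapper and \v{Z}ivn\'y \cite{tz-sa,tz-sdp} determined the valued languages solved by a
constant level of the Sherali--Adams and Lasserre hierarchies, and proved linear lower
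bounds for the others. Those hierarchies use only low-degree consequences of the
constraints. Theta bodies may use the whole vanishing ideal, so those lower bounds do not
apply to them directly. Section 4 adapts their gadget method to this setting.

Three questions remain.

1. Over $D=\{0,\dots,t-1\}$, the least $k$ for an exact language lies between
$\lceil t/2\rceil$ and $t-1$. This determines it for $t\le3$. For larger $t$ we do not know
its value, or whether it can be computed from $\Gamma$.

2. Our proofs use a linear function that is injective on $D$. What is the classification
if different values may be represented by the same point?

3. Which inexact languages have their solution polytopes approximated within a constant
factor, in a suitable sense, by a theta body of constant degree?

\begin{thebibliography}{99}
\bibitem{bp} K. Baker, A. Pixley. Polynomial interpolation and the Chinese remainder
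theorem for algebraic systems. \emph{Math. Z.} 143, 1975.
\bibitem{bkazda} L. Barto, A. Kazda. Deciding absorption. \emph{Int. J. Algebra Comput.}
26, 2016.
\bibitem{bk} L. Barto, M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint
satisfaction problem. \emph{Log. Methods Comput. Sci.} 8(1), 2012.
\bibitem{bulatov} A. Bulatov. A dichotomy theorem for nonuniform CSPs. \emph{FOCS}, 2017.
\bibitem{bj} A. Bulatov, P. Jeavons. Algebraic structures in combinatorial problems.
Technical report MATH-AL-4-2001, TU Dresden, 2001.
\bibitem{br} A. Bulatov, A. Rafiey. On the complexity of CSP-based ideal membership
problems. \emph{STOC}, 2022. Full version: arXiv:2011.03700.
\bibitem{chvatal} V. Chv\'atal. On certain polytopes associated with graphs.
\emph{J. Combin. Theory B} 18, 1975.
\bibitem{gpt} J. Gouveia, P. Parrilo, R. Thomas. Theta bodies for polynomial ideals.
\emph{SIAM J. Optim.} 20, 2010.
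\bibitem{grigoriev} D. Grigoriev. Linear lower bound on degrees of Positivstellensatz
calculus proofs for the parity. \emph{Theoret. Comput. Sci.} 259, 2001.
\bibitem{jegou} P. J\'egou. Decomposition of domains based on the micro-structure of
finite constraint-satisfaction problems. \emph{AAAI}, 1993.
\bibitem{kkr} V. Kolmogorov, A. Krokhin, M. Rol\'{\i}nek. The complexity of
general-valued CSPs. \emph{SIAM J. Comput.} 46, 2017.
\bibitem{ko} M. Kozik, J. Ochremiak. Algebraic properties of valued constraint
satisfaction problem. \emph{ICALP}, 2015.
\bibitem{lrs} J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of
semidefinite programming relaxations. \emph{STOC}, 2015.
\bibitem{lovasz} L. Lov\'asz. Semidefinite programs and combinatorial optimization. In
\emph{Recent Advances in Algorithms and Combinatorics}, Springer, 2003.
\bibitem{sj} A. Salamon, P. Jeavons. Perfect constraints are tractable. \emph{CP}, 2008.
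\bibitem{schoenebeck} G. Schoenebeck. Linear level Lasserre lower bounds for certain
$k$-CSPs. \emph{FOCS}, 2008.
\bibitem{takhanov} R. Takhanov. A dichotomy theorem for the general minimum cost
homomorphism problem. \emph{STACS}, 2010. Full version: arXiv:0708.3226.
\bibitem{tz-sa} J. Thapper, S. \v{Z}ivn\'y. The power of Sherali--Adams relaxations for
general-valued CSPs. \emph{SIAM J. Comput.} 46, 2017.
\bibitem{tz-sdp} J. Thapper, S. \v{Z}ivn\'y. The limits of SDP relaxations for
general-valued CSPs. \emph{ACM Trans. Comput. Theory} 10, 2018.
\bibitem{zhuk} D. Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM} 67, 2020.
\bibitem{imp} A dichotomy theorem for CSP-based ideal membership. Preprint,
arXiv:2612.40016.
\end{thebibliography}

\end{document}
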